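\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}
\title{A Tight Space--Approximation Trade-off for Schatten Norms\\
in Row-Order and Sliding-Window Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the Schatten $p$-norm of a matrix with $d$ columns and $\poly(d)$ rows
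can be approximated in one pass over its rows.
For all fixed reals $p\ge4$ and $\frac{\ln p}{p}\le\delta\le1$, we prove that the best
approximation factor achievable with $\tilde O_p(d^{2-\delta})$ bits, as $d\to\infty$,
is $\Theta(p\sqrt\delta)$. The same holds in the sliding-window model.
In particular, the optimal factor in near-linear space is $\Theta(p)$.
We also obtain an $O_p(1)$-approximation in near-linear space for $2<p<4$.
In turnstile streams, by contrast, every constant factor requires $d^{2-o(1)}$ bits
unless $p$ is an even integer.
The algorithm is a cascade of online least-squares filters.
The lower bound rests on a structure theorem that restricts which correlations
among hidden Gaussian rows can affect the output of a small-space algorithm.
\end{abstract}

\begin{keyword}
Matrix streams \sep Schatten norms \sep Sliding windows \sep
Communication complexity \sep Triangular truncation
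\end{keyword}
\end{frontmatter}

\section{Introduction}

A data matrix $A\in\R^{n\times d}$ is often produced one row at a time.
In the \emph{row-order model}, an algorithm reads the rows once, in an order chosen by an
adversary. In the \emph{sliding-window model} \cite{DGIM}, the stream continues
indefinitely and $A$ consists of its last $n$ rows. Both differ from the
\emph{turnstile model}, which allows arbitrary additive updates to the entries.
Throughout, input entries are integers bounded by $\poly(nd)$, and $\tilde O_p$ hides
powers of $\log(nd)$ and factors that depend only on $p$.

The Schatten $p$-norm $\|A\|_{S_p}$ is the $\ell_p$-norm of the singular values
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. An \emph{$\alpha$-approximation} to it is a number
that lies between $\|A\|_{S_p}$ and $\alpha\|A\|_{S_p}$ with probability at least $2/3$.
In the row-order model one can store $A^\top A$ in $\tilde O(d^2)$ bits,
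so the question is what can be done with polynomially less space.

For linear sketches of $d\times d$ matrices, the answer is mostly negative.
For even $p\ge4$, an $\alpha$-approximation needs dimension
$\tilde\Theta(d^{2-4/p}/\alpha^4)$ \cite{LNW,LWtight,LLWZ}.
For every fixed $p$ that is not an even integer, Yang \cite{Yang} recently showed that
every constant factor needs dimension $d^{2-o(1)}$, and also $d^{2-o(1)}$ bits in
turnstile streams.

These lower bounds do not apply to row-order streams.
There, the best algorithm we know of for general matrices gives a
$(1+\epsilon)$-approximation in $\tilde O_{p,\epsilon}(d^{2-8/p})$ bits, for even $p\ge4$
\cite{BCKLWY}, and the lower bounds of \cite{BCKLWY,BKKS} are sublinear in $d$.
Krauthgamer and Sapir \cite{KS} proved that Schatten norms are smooth in the sense of
Braverman and Ostrovsky \cite{BO}. Consequently, $(1+\epsilon)$-approximation costs
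about the same with and without a sliding window. Their summary of known bounds leaves
this common cost anywhere between sublinear and nearly quadratic when $p$ is large.

We determine, up to an absolute constant, the best approximation factor in space
$\tilde O_p(d^{2-\delta})$ in both models, for all fixed $p\ge4$ and
$\frac{\ln p}{p}\le\delta\le1$. It is $\Theta(p\sqrt\delta)$, whether or not $p$ is even.

\subsection{Technical Contribution}

Let $a_1,\dots,a_n$ be the rows of $A$. Let $L$ be the lower-triangular matrix with
$L+L^\top=AA^\top$, and for $\lambda>0$ define
\[
R_\lambda=L(\lambda I+L)^{-1}.
\]
The map $x\mapsto R_\lambda x$ can be computed online with $O(d)$ words.
It is a variant of the least-mean-squares filter \cite{Sayed}, which fits the label $x_t$
by a linear function of $a_t$. Chaining $k$ such filters computes $R_\lambda^k$.
Our first proposition says that this chain reduces a Schatten norm of high order to
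Schatten norms of low even order.

\begin{proposition}\label{prop:filter}
Let $p>2$ and $q=p/2$. Let $1\le r<q$ be an integer and $k=\lceil q/r\rceil$.
For an absolute constant $C$ and every real matrix $A$,
\[
(8k)^{-q}\|A\|_{S_p}^p\ \le\
\sum_{\lambda\in2^{\Z}}\lambda^{q-r}\|R_\lambda^kA\|_{S_{2r}}^{2r}\ \le\
\frac{2}{1-2^{r-q}}\Big(\frac{Cq^2}{q-1}\Big)^{q}\|A\|_{S_p}^p .
\]
\end{proposition}

Space $d^{2-\delta}$ allows $r\approx1/\delta$. The square of the approximation factor is
then a product of two losses: $k\approx\delta p$ from the chain, and $p$ from passing to
the triangular part of $AA^\top$. Most of the paper is devoted to showing that every
algorithm suffers both losses at once. We use the following game.

\begin{definition}\label{def:game}
Call a real symmetric $N\times N$ matrix $\Gamma$ \emph{admissible} if it has unit diagonal
and $\Gamma\succeq I/2$. Let $m=\lfloor d/(8N)\rfloor$.
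In the \emph{hidden-rows game}, $a_1,\dots,a_N\in\R^d$ are centered and jointly Gaussian
with $\E a_ua_t^\top=\Gamma_{ut}I_d$. Player $t$ receives
$X_t=U_t\big[\begin{smallmatrix}a_t^\top\\ G_t\end{smallmatrix}\big]\in\R^{m\times d}$,
where the standard Gaussian matrices $G_t$ and the Haar orthogonal matrices $U_t$ are
drawn independently. In an \emph{$s$-bit protocol}, the players speak once each, in order.
Player $t$ announces $\tau_t\in\{0,1\}^s$, a function of $X_t$ and the earlier messages
$\tau_{<t}$. We write $P_\Gamma$ for the law of the transcript $\tau$.
\end{definition}

Let $H$ be a loopless multigraph on $[N]$ with $n_{ut}$ edges between $u$ and $t$,
and let $\Gamma^H=\prod_{u<t}\Gamma_{ut}^{n_{ut}}$. Let $n_t^-$ and $n_t^+$ count the edges
from $t$ to earlier and to later players, respectively. The \emph{imbalance} of $H$ is
\[
\nu(H)=\sum_t\max\{n_t^+-n_t^-,0\}=\tfrac12\sum_t|n_t^+-n_t^-| .
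\]
For example, the imbalance of a cycle is the number of times it changes direction in time.
The second proposition says that a protocol only sees monomials of small imbalance.
Crucially, the threshold does not depend on $N$.

\begin{proposition}\label{prop:structure}
Fix $N\ge2$ and $0<\gamma\le1/2$, and let $d$ be sufficiently large.
For every $s$-bit protocol with $s\le d^{2-\gamma}$, there are reals $c_H(\tau)$ such that
for all admissible $\Gamma$,
\[
\sum_\tau\Big|P_\Gamma(\tau)-\sum_{H:\ \nu(H)\le64/\gamma}c_H(\tau)\,\Gamma^H\Big|\le d^{-2}.
\]
\end{proposition}

To exploit this, take a strictly lower-triangular $E\in\R^{N\times N}$ and a coloring
$\chi:[N]\to[b]$. For $y\in(0,\infty)^b$, let $\Gamma(y)$ be the symmetric matrix with unit
diagonal and
\[
\Gamma(y)_{tu}=E_{tu}\,y_{\chi(t)}/y_{\chi(u)}\qquad(u<t).
\]
Then
\begin{equation}\label{eq:laurent}
\Gamma(y)^H=\Gamma(\mathbf 1)^H\prod_t y_{\chi(t)}^{\,n_t^--n_t^+}.
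\end{equation}
So the behavior of a protocol is nearly a low-degree Laurent polynomial in $y$, and it can be
extrapolated from a small box. The third proposition shows that a moderate change in $y$ can
nevertheless increase the norm of $\Gamma(y)$ greatly.

\begin{proposition}\label{prop:gadget}
Let $1\le k\le h$ be integers, $b=hk$ and $W=2be^{\pi k}$.
There are $N\le e^{O(h)}$, $E$ and $\chi$ as above, and $y^*\in[1/W,W]^b$, such that
\begin{enumerate}
\item $I/2\preceq\Gamma(y)\preceq3I/2$ for all $y\in[1,1+h^{-2}]^b$; and
\item $\Gamma(y^*)\succeq I/2$ and $\|\Gamma(y^*)\|_{\op}\ge hk/48$.
\end{enumerate}
\end{proposition}

We will take $h\approx p$ and $k\approx\delta p$, which are the two losses of the algorithm.

The work closest in spirit is that of Price and Xun \cite{PX} on finding the top
eigenvector of $A^\top A$. They showed that Oja's algorithm, which also processes rows
sequentially, succeeds in near-linear space when the top two eigenvalues have ratio at least
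$C\log n\log d$. They also showed that mergeable summaries cannot do this, by hiding a common
vector among Gaussian rows. Our game extends that instance to general correlations, and adds
the rotations $U_t$. Bounding the Fourier or Hermite coefficients of a short message is an
established method (e.g., \cite{VY,DH}), as is matching moments of spectra
(e.g., \cite{LNW,Yang}). Here the matched moments are those of the scaling $y$.

\subsection{Main Results}

Proposition \ref{prop:filter} leads to the following algorithm.

\begin{theorem}\label{thm:upper}
For all reals $p\ge4$ and $1/p\le\delta\le1$, there is a one-pass algorithm that computes an
$O(p\sqrt\delta)$-approximation of the Schatten $p$-norm in row-order streams using
$\tilde O_p(d^{2-\delta})$ bits. For $2<p<4$, there is one that computes an
$O_p(1)$-approximation using $\tilde O_p(d)$ bits.
Both statements also hold in the sliding-window model.
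\end{theorem}

Propositions \ref{prop:structure} and \ref{prop:gadget} lead to the lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Fix reals $p\ge4$ and $1/p\le\delta\le1$, and let $d$ be sufficiently large.
If a randomized one-pass algorithm computes an $\alpha$-approximation of the Schatten $p$-norm
of $d\times d$ matrices in row order using at most $d^{2-\delta/2}$ bits, then
\[
\alpha\ge c\,p\sqrt\delta\cdot p^{-C/(\delta p)} .
\]
\end{theorem}

The last factor is at least $e^{-C}$ when $\delta\ge(\ln p)/p$. Since a window can contain
the whole stream, we obtain the trade-off.

\begin{corollary}\label{cor:main}
Fix $p\ge4$ and $\frac{\ln p}{p}\le\delta\le1$, and let $d\le n\le\poly(d)$ with
$d\to\infty$. In both the row-order and the sliding-window model, the best approximation
factor for the Schatten $p$-norm achievable in one pass with $\tilde O_p(d^{2-\delta})$ bits
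is $\Theta(p\sqrt\delta)$, where the implied constants are absolute.
\end{corollary}

Table \ref{table:bounds} compares these bounds with earlier ones.
Theorem \ref{thm:lower} also explains the exponent $2-8/p$ of \cite{BCKLWY}.
For even $p$, that much space gives factor $1+\epsilon$. With space $d^{2-C'/p}$, for a large
absolute constant $C'$ and $p\ge 2C'$, the factor is already $\Omega(p^{0.49})$.
Hence the optimal space exponent for $(1+\epsilon)$-approximation is $2-\Theta(1/p)$
for large even $p$.

\begin{table}[t]
\caption{\label{table:bounds}One-pass bounds for general $d\times d$ matrices and fixed $p$.
The row-order bounds also hold for sliding windows (for the third line, by \cite{KS}).
Here $g(\epsilon)\to0$ as $\epsilon\to0$.}
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|c|}
\hline
Model & Range & Factor & Bits & Source\\ \hline\hline
turnstile & even $p\ge4$ & $1+\epsilon$ & $\tilde O_{p,\epsilon}(d^{2-4/p})$ & \cite{LNW,BCKLWY}\\
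turnstile & $p$ not even & any constant & $\ge d^{2-o(1)}$ & \cite{Yang}\\ \hline
row-order & even $p\ge4$ & $1+\epsilon$ & $\tilde O_{p,\epsilon}(d^{2-8/p})$ & \cite{BCKLWY}\\
row-order & $p$ not even & $1+\epsilon$ & $\Omega(d^{1-g(\epsilon)})$ & \cite{BCKLWY}\\ \hline
row-order & $p>2$ & $O_p(1)$ & $\tilde O_p(d)$ & Theorem \ref{thm:upper}\\
row-order & $p\ge4$, $\frac{\ln p}{p}\le\delta\le1$ & $\Theta(p\sqrt\delta)$ &
$\tilde O_p(d^{2-\delta})$ & Corollary \ref{cor:main}\\ \hline
\end{tabular}
\end{center}
\end{table}

Our two bounds differ by a factor $p^{O(1/(\delta p))}$ when $1/p\le\delta<(\ln p)/p$.
The lower bound needs $d$ to be very large in terms of $p$, so it does not give a trade-off
for $p$ growing with $d$. We also leave open the regime of space sublinear in $d$.

\section{Approximation of Schatten Norms by Filters}

This section proves Proposition \ref{prop:filter} and Theorem \ref{thm:upper}.
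We use two classical facts. The first is Macaev's theorem, with the constant of Gohberg and
Krein \cite[Chapter III]{GK}: for $1<q<\infty$, taking the strictly lower-triangular part of a
matrix is a map of norm $O(q^2/(q-1))$ on $S_q$, in every dimension. Taking the diagonal is a
contraction, and so
\begin{equation}\label{eq:macaev}
\|L\|_{S_q}\le\frac{Cq^2}{q-1}\,\|A\|_{S_{2q}}^2 .
\end{equation}
The second is Horn's inequality (see \cite{Bhatia}):
$\sum_j\sigma_j(B_1\cdots B_l)^\theta\le\sum_j\prod_i\sigma_j(B_i)^\theta$ for all $\theta>0$.

The following lemma shows that $R_\lambda^k$ preserves singular values well above
$\sqrt{k\lambda}$. It is a discrete relative of Kato's inequality for accretive
operators~\cite{Kato}, and its proof starts from the usual energy identity of adaptive
filtering \cite{Sayed}. We write $|\cdot|$ for the Euclidean norm of vectors and tensors.

\begin{lemma}\label{lem:filter}
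For all $j,k\ge1$ and $\lambda>0$,
\[
\sigma_j(R_\lambda)\le\min\{1,\sigma_j(L)/\lambda\}
\qquad\text{and}\qquad
\sigma_j(R_\lambda^kA)\ge\sigma_j(A)-\sqrt{k\lambda}.
\]
\end{lemma}

\begin{proof}
Write $R=R_\lambda$, and note that $\lambda R=L(I-R)$. For $x\in\R^n$ and $u=x-Rx$, we have
$2\lambda\ip{u}{Rx}=2\ip{u}{Lu}=|A^\top u|^2$. Therefore
\begin{equation}\label{eq:energy}
|x|^2=|Rx|^2+|u|^2+|A^\top u|^2/\lambda .
\end{equation}
So $R$ and $I-R$ are contractions, and the first claim follows.

Now let $|y|=1$, $x_i=R^iAy$ and $u_i=x_i-x_{i+1}$. Summing \eqref{eq:energy} gives
$\sum_{i<k}|A^\top u_i|^2\le\lambda|x_0|^2$. By Cauchy--Schwarz,
\[
|x_0|^2-\ip{x_k}{x_0}=\sum_{i<k}\ip{A^\top u_i}{y}\le\sqrt{k\lambda}\,|x_0| .
\]
Thus $|R^kAy|\ge|Ay|-\sqrt{k\lambda}$, and the max-min formula for singular values gives the
second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:filter}]
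For each $j$ with $\sigma_j=\sigma_j(A)>0$, take the power of two $\lambda$ with
$\sigma_j^2/(8k)<\lambda\le\sigma_j^2/(4k)$. Lemma \ref{lem:filter} gives
$\sigma_j(R_\lambda^kA)\ge\sigma_j/2$, so the pair $(j,\lambda)$ contributes at least
$(8k)^{-q}\sigma_j^p$ to the sum. This proves the left inequality.

For the right one, put $\kappa=2/(1-2^{r-q})$. Since $2rk\ge2(q-r)$, summing two geometric
series shows that $\sum_\lambda\lambda^{q-r}\min\{1,z/\lambda\}^{2rk}\le\kappa z^{q-r}$ for
all $z\ge0$. By Horn's inequality, Lemma \ref{lem:filter} and H\"older's inequality, the sum
in the proposition is at most
\[
\kappa\sum_j\sigma_j(L)^{q-r}\sigma_j^{2r}\le\kappa\,\|L\|_{S_q}^{q-r}\|A\|_{S_p}^{2r}.
\]
Now apply \eqref{eq:macaev}.
\end{proof}

Each term of the sum will be estimated by the bilinear sketch of \cite{BCKLWY},
whose analysis we include.

\begin{lemma}\label{lem:sketch}
Let $K\succeq0$ be a $d\times d$ matrix, $\rho=\max\{1,d^{1-2/r}\}$ and
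$w=\lceil400r\rho\rceil$. Let $G_1,\dots,G_r$ be independent $d\times w$ matrices of random
signs, and $G_{r+1}=G_1$. With probability at least $0.9$,
$w^{-r}\Tr\prod_{i=1}^rG_i^\top KG_{i+1}\in(1\pm\frac14)\Tr K^r$.
\end{lemma}

\begin{proof}
The estimator equals $\Tr\prod_i(I+E_i)K$, where $E_i=G_iG_i^\top/w-I$. The matrices $E_i$
are independent and centered, and $\E\ip{E_i}{Y}^2\le\frac2w\|Y\|_F^2$ for every $Y$.
Expand the product. The term with no $E_i$ is $\Tr K^r$, and the others are centered and
pairwise uncorrelated. A term with $l\ge1$ factors $E_i$ has the form
$\Tr(E_{i_1}K^{g_1}\cdots E_{i_l}K^{g_l})$ with $g_j\ge1$ and $\sum_jg_j=r$.
Its second moment is at most $(2/w)^l\prod_j\|K^{g_j}\|_F^2$.
Since $\|K^g\|_F^2\le\rho\|K\|_{S_r}^{2g}$, the variance is at most
$((1+2\rho/w)^r-1)(\Tr K^r)^2\le0.006(\Tr K^r)^2$. Chebyshev's inequality finishes the proof.
\end{proof}

The reduction of \cite{KS} to sliding windows starts from a $(1+\epsilon)$-approximation.
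The next lemma handles a large factor and loses only a factor of two. It uses the pinching
inequality behind their proof \cite[Section 2]{KS}: for $p\ge2$,
\begin{equation}\label{eq:pinch}
\big\|\big[\begin{smallmatrix}X\\Y\end{smallmatrix}\big]\big\|_{S_p}^p\ge
\|X\|_{S_p}^p+\|Y\|_{S_p}^p .
\end{equation}

\begin{lemma}\label{lem:window}
Let $p\ge2$. An $\alpha$-approximation algorithm for row-order streams of at most $2n$ rows
yields a $2\alpha$-approximation algorithm for windows of $n$ rows, with space larger by a
factor $\tilde O_p(\alpha^p)$.
\end{lemma}

\begin{proof}
By starting a new copy of the data structure every $n$ rows and keeping the last two,
we may assume that the stream has at most $2n$ rows. Let $f=\|\cdot\|_{S_p}$.
Take the median of $O(\log(nd))$ runs, and use the same random bits in all instances.
By a union bound, the resulting estimate satisfies $f\le\tilde f\le\alpha f$ on all intervals
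of the stream, with high probability.

For each $\theta\in\{\frac12,1,2,4,\dots\}$, up to an a priori bound on $\alpha f$, cut the
stream into segments. A row \emph{closes} the current segment if it makes the estimate of that
segment exceed $\theta$. Keep the positions of the last $J=\lceil(4\alpha)^p\rceil+1$ closing
rows, and run an instance on the suffix that begins with each of them.

To answer a query, take the smallest $\theta$ with fewer than $J$ closing rows in the
window~$A$. Write $A=\big[\begin{smallmatrix}X\\Y\end{smallmatrix}\big]$, where $Y$ begins with
the first of these rows and is empty if there is none. Output $2\tilde f(Y)$.
The rows of $X$ lie in one segment and do not close it, so $f(X)\le\theta$.
If $\theta=\frac12$, then $X=0$ by integrality. Otherwise, the window contains $J-1$ whole
segments of level $\theta/2$, each of norm at least $\theta/(2\alpha)$, so $f(A)\ge2\theta$ by
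\eqref{eq:pinch}. In both cases $f(A)/2\le f(Y)\le f(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $p\ge4$, set $r=\min\{\lfloor2/\delta\rfloor,\lfloor q/2\rfloor\}$.
Then $q-r\ge1$ and $k=O(\delta p)$. By Proposition \ref{prop:filter}, a $4$-approximation of
the sum there gives an approximation of $\|A\|_{S_p}$ within factor
$O(\sqrt{kq})=O(p\sqrt\delta)$. For $2<p<4$, set $r=1$, which gives factor $O_p(1)$.

The case $A=0$ is detected directly. Otherwise $\|A\|_{S_p}\ge1$, and the singular values below
$1/(2d)$ account for at most half of $\|A\|_{S_p}^p$. So, by its proof, the left inequality of
Proposition \ref{prop:filter} loses only a factor of two if we keep just the $O_p(\log(nd))$
values of $\lambda$ between $1/(32kd^2)$ and an a priori bound on $\|A\|_F^2$.
It remains to approximate each of these terms within a factor of two.

Given the coordinates $x_t$ one at a time, the vector $u=x-R_\lambda x$ solves
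$(\lambda I+L)u=\lambda x$ and is computed by
\[
u_t=\frac{\lambda x_t-\ip{a_t}{z_{t-1}}}{\lambda+|a_t|^2/2},\qquad
z_t=z_{t-1}+u_ta_t,\qquad z_0=0 .
\]
Only $z_t\in\R^d$ is stored. Run a chain of $k$ such filters on each column of each $AG_i$.
This produces row $t$ of $BG_i$, where $B=R_\lambda^kA$, when $a_t$ arrives. We can therefore
maintain the $w\times w$ matrices $(BG_i)^\top BG_{i+1}$, and apply Lemma \ref{lem:sketch} to
$K=B^\top B$. We take the median of $O_p(\log(nd))$ repetitions.
Including the matrices $G_i$, we store $\tilde O_p(dw)$ numbers. This is
$\tilde O_p(d^{2-\delta})$, and it is $\tilde O_p(d)$ when $r=1$.

Finally, round each $u_t$ to a multiple of a power of two $\eta=(nd)^{-O_p(1)}$, and keep
$z_t$ exactly. The computed vector solves $(\lambda I+L)u=\lambda x+e$ with
$|e_t|\le\eta(\lambda+|a_t|^2)$. By \eqref{eq:energy},
$\|(\lambda I+L)^{-1}\|_{\op}\le1/\lambda$ and $\|R_\lambda\|_{\op}\le1$.
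Hence the final estimate changes by at most $\eta(nd)^{O_p(1)}$, which is negligible for small
enough $\eta$, and every stored number has $O_p(\log(nd))$ bits.
Lemma \ref{lem:window} extends the result to sliding windows.
\end{proof}

\section{Structure of Protocols for Hidden Rows}

This section proves Proposition \ref{prop:structure}. We expand $P_\Gamma(\tau)$ in Hermite
polynomials, bound the terms of moderate degree, and then show that the expansion can be
truncated. Here $C,c>0$ denote constants that depend only on $N$ and $\gamma$ and may change
from line to line, $d$ is sufficiently large, and $n$ denotes a degree.
Note that $m=\Theta(d)$.

For a function $f$ on Gaussian space, $f^{=n}$, $f^{\le n}$ and $f^{>n}$ denote its Hermite
components, and $h_\beta$ are the orthonormal Hermite polynomials.
We use hypercontractivity \cite{Janson} in the following forms. For $0<\rho\le1$,
$\sum_n\rho^n\|f^{=n}\|_2^2\le\|f\|_{1+\rho}^2$. If $f$ is a polynomial of degree $n$, then
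$\|f\|_2\le C^n\|f\|_1$, and $\|f\|_r\le r^{n/2}\|f\|_2$ for $r\ge2$.
We also use concentration of measure in Gaussian space and on the sphere, and the standard
bounds on extreme singular values of Gaussian matrices \cite{Vershynin}.

The pair $(X_t,a_t)$ has the same law as $(X,a)$, where $X\in\R^{m\times d}$ is standard
Gaussian, $v\in\R^m$ is an independent uniform unit vector, and $a=X^\top v$.
For fixed unit vectors $v,v'$, the Gaussian vectors $X^\top v$ and $X^\top v'$ have correlation
$\ip{v}{v'}$. Hence, with $v'$ an independent copy of $v$,
\begin{equation}\label{eq:channel}
\E\big(\E[f(a)\mid X]\big)^2=\sum_n\eta_n\|f^{=n}\|_2^2,
\qquad \eta_n=\E\ip{v}{v'}^n\le(n/m)^{n/2}.
\end{equation}
The numbers $\eta_n$ vanish for odd $n$, and are nonincreasing along even $n$.

For a complex polynomial $P=\sum_\beta P_\beta\xi^\beta$, let
$\|P\|_*^2=\sum_\beta\beta!\,|P_\beta|^2$ be its Fischer norm. Homogeneous polynomials satisfy
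\begin{equation}\label{eq:bombieri}
\|P\|_*\|Q\|_*\le\|PQ\|_*\le2^{(\deg P+\deg Q)/2}\|P\|_*\|Q\|_* ,
\end{equation}
where the left side is Bombieri's inequality \cite{BBEM}.
Let $Z=X+\ii Y$, where $Y$ is an independent copy of $X$, and let
$Q_Z(\xi)=\xi^\top Z^\top Z\xi$, a polynomial in $d$ variables. There is no complex conjugation
in this definition.

\subsection{The Terms of Moderate Degree}

The first lemma says that a short message captures little of a power of $Q_Z$.

\begin{lemma}\label{lem:power}
Let $M$ be a function of $Z$ with at most $2^s$ values, where $s\le d^{2-\gamma}$.
For $1\le j\le d^{1-\gamma/2}$,
\[
\E\big\|\E[Q_Z^j\mid M]\big\|_*^2\le(Cd^{-\gamma/4})^j\,\E\|Q_Z^j\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $S=Z^\top Z/d$ and $U=(\xi^\top S\xi/2)^j/j!$, a fixed multiple of $Q_Z^j$.
Primes denote an independent copy. The Fischer inner product of $e^{\xi^\top S_1\xi/2}$ and
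$e^{\xi^\top S_2\xi/2}$ is $\det(I-S_1\overline{S_2})^{-1/2}$ for small complex symmetric
$S_1,S_2$ \cite[Appendix A]{Folland}. So $\ip{U}{U'}_*$ is the coefficient of $z^j$ in
\[
\det(I-zK)^{-1/2}=\exp\Big(\sum_{l\ge1}\frac{z^l\Tr K^l}{2l}\Big),\qquad K=S\overline{S'} .
\]
When $S'=S$, all these traces are nonnegative. As $\E\|S\|_F^2\ge2m$, Jensen's inequality gives
\begin{equation}\label{eq:Ulower}
\E\|U\|_*^2\ge\E(\|S\|_F^2/2)^j/j!\ge(m/j)^j .
\end{equation}

Call $Z$ \emph{good} if $\|Z\|_{\op}\le10\sqrt d$. This fails with probability at most
$e^{-4d}$. Suppose that $Z,Z'$ are good, so that $\|K\|_{\op}\le B=10^4$, and that
$|\Tr K|\le x$. For $|z|\le1/(2B)$, the exponent above has modulus at most
$(|z|x+d|z|^2B^2)/2$. Cauchy's estimate on the circle $1/|z|=x/j+2B\sqrt{d/j}$ yields
\begin{equation}\label{eq:kernel}
|\ip{U}{U'}_*|\le(ed/j)^j\big(x/d+2B\sqrt{j/d}\big)^j .
\end{equation}
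With $x=Bd$, this is at most $(Cd/j)^j$ for all good pairs.

Fix a good $Z'$. As a function of $Z$, $\Tr K$ has second moment
$O(m\|S'\|_F^2/d^2)=O(1)$. On good matrices it is Lipschitz in the Frobenius norm, with
constant $20\sqrt d\,\|S'\|_F/d=O(1)$. Extend its real and imaginary parts to Lipschitz
functions on all matrices. The extensions have medians $O(1)$, so Gaussian concentration gives
$\Pr[Z\text{ is good},\ |\Tr K|>x]\le Ce^{-cx^2}$.
Take $x$ to be a large constant times $d^{1-\gamma/2}$. Then \eqref{eq:kernel} is at most
$(Cd^{1-\gamma/4}/j)^j$, and it applies to all good pairs outside a set of probability
$\zeta=2^{-2s}e^{-2d}$.

Let $p_\mu=\Pr[M=\mu]$. Then
\begin{align*}
\E\big\|\E[U\mathbf 1_{\text{good}}\mid M]\big\|_*^2
&=\sum_\mu p_\mu^{-1}\E\big[\ip{U}{U'}_*\,;\ Z,Z'\text{ good},\ M=M'=\mu\big]\\
&\le(Cd^{1-\gamma/4}/j)^j+(Cd/j)^j\sum_\mu p_\mu^{-1}\min\{p_\mu^2,\zeta\},
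\end{align*}
and the last sum is at most $2^s\sqrt\zeta=e^{-d}$.
Moreover, $\|U\|_*^2$ is a nonnegative polynomial of degree $4j$ in $(X,Y)$. By Cauchy--Schwarz
and hypercontractivity, $\E[\|U\|_*^2\mathbf 1_{\text{not good}}]\le C^je^{-2d}\E\|U\|_*^2$.
Since $e^{-d}\le d^{-\gamma j/4}$, the lemma follows from \eqref{eq:Ulower}.
\end{proof}

Let $\mathcal H_n(a)\in(\R^d)^{\otimes n}$ be the symmetric tensors defined by
\[
e^{\ip a\xi-|\xi|^2/2}=\sum_n\ip{\mathcal H_n(a)}{\xi^{\otimes n}}/n! .
\]
For tensors $\phi$ and $T$, let $\phi\cdot T$ be the contraction of all indices of $\phi$ with
the first indices of $T$. The second lemma shows that a player pays a polynomial factor for
each index that it opens beyond the number that it closes.

\begin{lemma}\label{lem:local}
Let $M$ be a function of $X$ with at most $2^s$ values, where $s\le d^{2-\gamma}$.
Let $1\le n=n^-+n^+\le d^{1-\gamma/2}$, and let $\phi\in(\R^d)^{\otimes n^-}$ have norm $1$.
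Then
\[
\E\big|\phi\cdot\E[\mathcal H_n(a)\mid M]\big|^2\le
C^n\,n!\,(d/n)^{(n^+-n^-)/2}\,d^{-\gamma\max\{n^+-n^-,0\}/8}.
\]
\end{lemma}

\begin{proof}
For a unit tensor $\psi$ of order $n^+$, the function $\ip{\phi\otimes\psi}{\mathcal H_n(a)}$
has pure Hermite degree $n$ and squared norm at most $n!$. Sum \eqref{eq:channel} over an
orthonormal basis of the symmetric tensors $\psi$. There are at most
$(2d)^{n^+}/n^+!\le e^n(2d/n)^{n^+}$ of them, so
\begin{equation}\label{eq:trivial}
\E\big|\phi\cdot\E[\mathcal H_n(a)\mid X]\big|^2\le C^n\,n!\,(d/n)^{(n^+-n^-)/2}.
\end{equation}
The left side vanishes for odd $n$. By Jensen's inequality we are done, unless
$n^+-n^-=2j$ for an integer $j\ge1$. In that case, we must show that conditioning on $M$
instead of $X$ multiplies the left side by at most $C^nd^{-\gamma j/4}$.

We have $\E[e^{\ip a\xi-|\xi|^2/2}\mid X]=\E[e^{v^\top Z\xi}\mid X]$. Averaging over $v$ shows
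that its part of degree $n$ is a constant multiple of $\E[Q_Z^{n/2}\mid X]$.
Identify symmetric tensors with homogeneous polynomials. Up to factors that depend only on the
degrees, the Euclidean norm becomes the Fischer norm, and contraction with $\phi$ becomes the
differential operator $\phi(\partial)=\ip{\phi}{\nabla_\xi^{\otimes n^-}}$.
So, for $\Psi_Z=\phi(\partial)Q_Z^{n/2}$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\big\|\E[\Psi_Z\mid M]\big\|_*^2\le C^nd^{-\gamma j/4}\,\E\big\|\E[\Psi_Z\mid X]\big\|_*^2 .
\end{equation}

Since $n/2-n^-=j$, we can write $\Psi_Z=P_ZQ_Z^j$, where $P$ is a polynomial that is
homogeneous of degree $n^-$ in $\xi$ and of degree $2n^-$ in $Z$. Let $\tilde Z$ be an
independent copy of $Z$. Then $Z'=(Z+\tilde Z)/\sqrt2$ and $Z''=(Z-\tilde Z)/\sqrt2$ are also
independent copies of $Z$. Nonconstant monomials in $\tilde Z$ have mean zero, and hence
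$\Psi_Z=2^{n/2}\E[P_{Z'}Q_{Z''}^j\mid Z]$.
Apply Jensen's inequality, then \eqref{eq:bombieri}, and then Lemma \ref{lem:power} for each
fixed $Z'$:
\begin{align*}
\E\big\|\E[\Psi_Z\mid M]\big\|_*^2
&\le4^n\,\E\Big[\|P_{Z'}\|_*^2\,\big\|\E[Q_{Z''}^j\mid M,Z']\big\|_*^2\Big]\\
&\le C^nd^{-\gamma j/4}\,\E\|P_Z\|_*^2\ \E\|Q_Z^j\|_*^2 .
\end{align*}
The monomials $Z^\beta$ are orthogonal with second moments $2^{|\beta|}\beta!$.
Their conditional expectations given $X$ are Hermite polynomials, which are orthogonal with
second moments $\beta!$. Writing $\|\cdot\|_{**}$ for the Fischer norm in all the variables
$(Z,\xi)$, we get from \eqref{eq:bombieri} that
\[
\E\|P_Z\|_*^2\ \E\|Q_Z^j\|_*^2=2^n\|P\|_{**}^2\|Q^j\|_{**}^2\le2^n\|\Psi\|_{**}^2
=2^n\,\E\big\|\E[\Psi_Z\mid X]\big\|_*^2 .
\]
This proves \eqref{eq:goal}.
\end{proof}

Now fix a protocol. For a transcript $\tau$, let $\ell_t(a)$ be the probability that player $t$
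announces $\tau_t$ after hearing $\tau_{<t}$, given that $a_t=a$. These functions do not depend
on $\Gamma$, and
\[
P_\Gamma(\tau)=\E_\Gamma\prod_t\ell_t(a_t).
\]
For a multigraph $H$ with degrees $n_t=n_t^-+n_t^+$, place the tensor
$\E[\ell_t\mathcal H_{n_t}]/\E\ell_t$ at vertex $t$, and let $\Phi_H(\tau)$ be the number
obtained by contracting these tensors along the edges of $H$. Define
\[
c_H(\tau)=P_I(\tau)\,\Phi_H(\tau)\Big/\prod_{u<t}n_{ut}!\,,
\]
with $c_H(\tau)=0$ if $P_I(\tau)=\prod_t\E\ell_t$ vanishes.
We have $\ell_t^{=n}=\ip{\E[\ell_t\mathcal H_n]}{\mathcal H_n}/n!$ and
$\E_\Gamma\prod_te^{\ip{a_t}{\xi_t}-|\xi_t|^2/2}=\exp(\sum_{u<t}\Gamma_{ut}\ip{\xi_u}{\xi_t})$.
Comparing coefficients gives Wick's formula: for all integers $D_1,\dots,D_N$,
\begin{equation}\label{eq:wick}
\E_\Gamma\prod_t\ell_t^{\le D_t}(a_t)=\sum_{H:\ n_t\le D_t\ \forall t}c_H(\tau)\,\Gamma^H .
\end{equation}

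\begin{lemma}\label{lem:coeff}
If all degrees of $H$ are at most $d^{1-\gamma/2}$, then
$\sum_\tau|c_H(\tau)|\le(Cd^{-\gamma/16})^{\nu(H)}$.
\end{lemma}

\begin{proof}
Let $|H|$ be the number of edges. The cut between players $t$ and $t+1$ is crossed by
$\sum_{u\le t}(n_u^+-n_u^-)\le\nu(H)$ edges, so
\begin{equation}\label{eq:edges}
|H|\le N\nu(H).
\end{equation}
Draw $\tau$ from $P_I$, and contract the tensors in the order $t=1,\dots,N$.
The tensor obtained before step $t$ depends only on $\tau_{<t}$, which is independent of $X_t$
because $\Gamma=I$. Condition on $\tau_{<t}$. Fix the indices of this tensor that belong to
edges ending after $t$, apply Lemma \ref{lem:local} to the resulting slice, and sum over the
fixed indices. This shows that step $t$ multiplies the expected squared norm by at most the
bound in Lemma \ref{lem:local}. Therefore
\[
\E\Phi_H^2\le C^{|H|}d^{-\gamma\nu(H)/8}\prod_{t:\,n_t>0}n_t!\,(d/n_t)^{(n_t^+-n_t^-)/2}.
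\]
The exponents $n_t^+-n_t^-$ sum to zero, so $d$ can be replaced by $|H|$ inside the product.
Each factor $(|H|/n_t)^{(n_t^+-n_t^-)/2}$ is at most $(|H|/n_t)^{n_t}\le e^{|H|}$.
Also $\prod_tn_t!\le|H|^{2|H|}$, and $\prod_{u<t}n_{ut}!\ge|H|!/N^{2|H|}$ by the multinomial
theorem. Thus
\[
\sum_\tau|c_H(\tau)|\le(\E\Phi_H^2)^{1/2}\Big/\prod_{u<t}n_{ut}!\le C^{|H|}d^{-\gamma\nu(H)/16},
\]
and \eqref{eq:edges} completes the proof.
\end{proof}

\subsection{Truncation}

We have no bound on the full Hermite series, so its truncation needs a separate argument.
We first show that a transcript cannot confine the future hidden vectors to a very small set.
From now on, $\Gamma$ is an arbitrary admissible matrix, and expectations are taken in the game
with this $\Gamma$.

\begin{lemma}\label{lem:spread}
Let $0\le t<N$, and let $x\le d$ satisfy $x/d^{1-\gamma}\to\infty$.
For each value $\mu$ of $\tau_{\le t}$, let $f_\mu$ be a $[0,1]$-valued function of
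$a_{>t}=(a_{t+1},\dots,a_N)$ with $\E f_\mu\le e^{-x}$. Then
$\E f_{\tau_{\le t}}(a_{>t})\le e^{-cx}$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Fix a value of $\tau_{<t}$. Let $M(X)$
be the message of player $t$, and index the given functions by the value $\mu$ of this message.
Define
\[
f'(a_{\ge t})=\sum_\mu\Pr[M(X_t)=\mu\mid a_t]\,f_\mu(a_{>t}).
\]
This is the conditional expectation of $f_{\tau_{\le t}}(a_{>t})$ given $\tau_{<t}$ and
$a_{\ge t}$. By the induction hypothesis, it suffices to show that $\E f'\le e^{-cx}$.
Put $F_\mu(a)=\E[f_\mu(a_{>t})\mid a_t=a]$, so that $\E f'=\E F_{M(X)}(X^\top v)$.

Given $a_t=a$, the vector $a_{>t}$ is Gaussian with mean $(\Gamma_{ut}a)_{u>t}$ and a fixed
covariance that is at least $I/2$. The density ratio of these laws for two values $a,a'$ has
second moment at most $e^{2N|a-a'|^2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:harnack}
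F_\mu(a)^2\le F_\mu(a')\,e^{2N|a-a'|^2}.
\end{equation}

The set $B_\mu=\{F_\mu>e^{-x/2}\}$ has Gaussian measure at most $e^{-x/2}$.
Call $X$ \emph{typical} if $\|X\|_{\op}\le5\sqrt d$ and $\Pr_v[X^\top v\in B_\mu]\le3/4$ for
all $\mu$. If the latter condition fails for $\mu$, then with probability at least $1/2$ over a
Haar orthogonal $U$, at least half of the rows of $UX$ lie in $B_\mu$. But the rows of $UX$
are independent standard Gaussian vectors. So $X$ is atypical with probability at most
$e^{-4d}+2^{s+m+1}e^{-xm/4}\le e^{-d}$.

Fix a typical $X$, and let $\mu=M(X)$. By concentration on the sphere, with probability at
least $1-Ce^{-cx}$ the vector $v$ is within distance $\sqrt{x/(200Nd)}$ of a unit vector $v'$
with $X^\top v'\notin B_\mu$. In that case \eqref{eq:harnack} gives
$F_\mu(X^\top v)\le e^{-x/8}$. Altogether,
$\E f'\le e^{-d}+Ce^{-cx}+e^{-x/8}$, as required.
\end{proof}

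We truncate the earlier players at much higher degrees than the later ones.

\begin{lemma}\label{lem:trunc}
Let $D_t=\lceil d^{1-\gamma}\rceil\lceil\ln d\rceil^{2(N-t)}$. Then
\[
\sum_\tau\Big|P_\Gamma(\tau)-\E\prod_t\ell_t^{\le D_t}(a_t)\Big|\le Ne^{-D_N}.
\]
\end{lemma}

\begin{proof}
By telescoping, it suffices to show for each $t$, with $D=D_t$, that
\begin{equation}\label{eq:step}
\sum_\tau\Big|\E\Big[\prod_{u<t}\ell_u(a_u)\cdot\ell_t^{>D}(a_t)\cdot
\prod_{u>t}\ell_u^{\le D_u}(a_u)\Big]\Big|\le e^{-D}.
\end{equation}
Set $\rho=1/\ln^2d$ and $x=D/\rho$, and note that $\sum_{u>t}D_u\le2\rho D$.

Expand the last product in the functions $P=\prod_{u>t}h_{\beta_u}(a_u)$ with
$|\beta_u|\le D_u$. There are at most $(d+1)^{2\rho D}=e^{o(D)}$ of them. By H\"older's
inequality and hypercontractivity, $\|P\|_{6/\rho}\le(6N/\rho)^{\rho D}=e^{o(D)}$.
For every $\tau_{<u}$ we have $\sum_{\tau_u}|\E[\ell_uh_\beta]|\le\E|h_\beta|\le1$, so we can
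sum out $\tau_N,\dots,\tau_{t+1}$ in this order. For each value $\mu$ of $\tau_{<t}$, let
$\pi_\mu(a_{\ge t})=\Pr[\tau_{<t}=\mu\mid a_{\ge t}]$ and $p_\mu=\E\pi_\mu$.
Then \eqref{eq:step} follows once we prove, for each $P$, that
\begin{equation}\label{eq:oneP}
\sum_\mu\sum_{\tau_t}\big|\E[\pi_\mu\,P\,\ell_t^{>D}(a_t)]\big|\le3e^{-2D}.
\end{equation}
We split the expectation according to the event $B_\mu=\{\pi_\mu>e^xp_\mu\}$, which has
probability at most $e^{-x}$.

First consider the part on $B_\mu$. The function $g=\sum_\mu\pi_\mu\mathbf 1_{B_\mu}$ takes
values in $[0,1]$, and $\E g\le e^{-cx}$ by Lemma \ref{lem:spread}. For every $\mu$,
\[
\sum_{\tau_t}|\ell_t^{>D}|\le1+\sum_{|\beta|\le D}|h_\beta| ,
\]
and the right side has $L_4$-norm $e^{O(D\ln d)}$. By H\"older's inequality, this part of
\eqref{eq:oneP} is at most $\|g\|_2\|P\|_4\,e^{O(D\ln d)}\le e^{-cx/2+O(D\ln d)}\le e^{-2D}$.

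Now consider the part outside $B_\mu$. Fix $\mu$, and let
$\tilde\pi=\pi_\mu(1-\mathbf 1_{B_\mu})$ and $w(a_t)=\E[\tilde\pi P\mid a_t]$.
By \eqref{eq:channel},
\[
\sum_{\tau_t}|\E[w\,\ell_t^{>D}]|=\sum_{\tau_t}|\E[w^{>D}\ell_t]|
\le\E\big|\E[w^{>D}(a)\mid X]\big|\le\Big(\sum_{n>D}\eta_n\|w^{=n}\|_2^2\Big)^{1/2}.
\]
Since $0\le\tilde\pi\le e^xp_\mu$ and $\E\tilde\pi\le p_\mu$, we have
$\|\tilde\pi\|_{1+2\rho}\le e^{2D}p_\mu$. H\"older's inequality then gives
$\|w\|_{1+\rho}\le e^{3D}p_\mu$ and $\|w\|_2\le e^{2x}p_\mu$.
Observe that $x/(m\rho^2)\to0$. For $D<n\le x$, it follows that
$\eta_n\le(x/m)^{n/2}\le e^{-10D}\rho^n$, so by hypercontractivity these degrees contribute at
most $e^{-4D}p_\mu^2$ to the last sum. For $n>x$ we have
$\eta_n\le(x/m)^{x/2-1}\le e^{-10x}$, so these degrees contribute at most $e^{-6x}p_\mu^2$.
Summing over $\mu$, this part of \eqref{eq:oneP} is at most $2e^{-2D}$.
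\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
By Lemma \ref{lem:trunc}, we may replace $P_\Gamma(\tau)$ by the right side of
\eqref{eq:wick}, with total error $o(d^{-2})$. By \eqref{eq:edges}, that sum includes every
$H$ with $\nu(H)\le64/\gamma$, and there are at most $C^\nu$ multigraphs of imbalance $\nu$.
We have $D_t\le d^{1-\gamma/2}$ and $|\Gamma^H|\le1$. So, by Lemma \ref{lem:coeff}, the
remaining terms contribute at most
$\sum_{\nu>64/\gamma}(Cd^{-\gamma/16})^\nu=O(d^{-4})$.
\end{proof}

\section{Correlation Matrices with a Large Norm Gap}

This section proves Proposition \ref{prop:gadget}. All constants are again absolute.
We work with complex matrices until the last step. A matrix $B$ is \emph{accretive} if
$B+B^*\succeq0$. Sums and inverses of accretive matrices are accretive, and
$\|(B+uI)^{-1}\|_{\op}\le1/\re u$ whenever $B$ is accretive and $\re u>0$.

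The first lemma supplies the factor $k$. It uses a finite instance of Liv\v sic's triangular
model \cite{Brodskii}. Let $\Lambda$ be the $b\times b$ lower-triangular matrix with diagonal
entries $\lambda_j=1/h+\ii j/b$ and with all entries below the diagonal equal to $2/h$.
Then $\Lambda+\Lambda^*=\frac2h\mathbf 1\mathbf 1^\top$ is positive semidefinite and has
norm $2k$. Also $\|\Lambda\|_{\op}\le4k$ and $\re(1/\lambda_j)\ge1/(2h)$.

\begin{lemma}\label{lem:livsic}
$\Lambda=V\operatorname{diag}(\lambda_1,\dots,\lambda_b)V^{-1}$ for a matrix $V$ with
$\|V\|_{\op},\|V^{-1}\|_{\op}\le W$.
\end{lemma}

\begin{proof}
Let column $l$ of $V$ be the eigenvector $x$ for $\lambda_l$ with $x_l=1$ and $x_j=0$ for
$j<l$. Its partial sums $s_j=x_1+\dots+x_j$ satisfy $\frac2hs_{j-1}+\lambda_jx_j=\lambda_lx_j$.
For $j>l$, this means that $s_j=(1+\frac{2\ii k}{j-l})s_{j-1}$. Hence
\[
|s_j|^2\le\prod_{u\ge1}\Big(1+\frac{4k^2}{u^2}\Big)=\frac{\sinh(2\pi k)}{2\pi k}\le e^{2\pi k},
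\]
and $|x_j|\le2e^{\pi k}$. Row $l$ of $V^{-1}$ is the left eigenvector for $\lambda_l$ whose
$l$-th entry is $1$. The same calculation with suffix sums bounds its entries by $2e^{\pi k}$.
\end{proof}

The second lemma supplies the factor $h$, by combining $\Lambda$ with a range of time scales
of logarithmic length $h$. Let $T=\lceil(16hkW^2e^h)^2\rceil=e^{O(h)}$, and let $S$ be the
$T\times T$ matrix with ones just below the diagonal and zeros elsewhere. Define
\[
K_\theta=\big(I\otimes\Lambda^{-1}+\theta(I-S)\otimes I\big)^{-1},\qquad
F=\int_1^{e^h}K_\theta\,\frac{d\theta}{\theta},\qquad
F_0=(I\otimes V)^{-1}F(I\otimes V).
\]
These matrices are block lower triangular, with blocks of size $b\times b$.

\begin{lemma}\label{lem:scales}
Both $F$ and $F_0$ are accretive, and their diagonal blocks have norm at most $1$. Moreover,
\[
\|F+F^*\|_{\op}\ge hk,\qquad\|F_0+F_0^*\|_{\op}\le12,\qquad\|F_0\|_{\op}\le2h^2 .
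\]
\end{lemma}

\begin{proof}
Since $\Lambda$ and $I-S$ are accretive, so are $K_\theta$ and $F$. The diagonal blocks of
$K_\theta$ equal $(\Lambda^{-1}+\theta I)^{-1}$ and have norm at most $1/\theta$, so those of
$F$ have norm at most $1$. The same argument applies to $F_0$, which is defined like $F$ with
$\operatorname{diag}(\lambda_j)$ in place of $\Lambda$. In that basis, $K_\theta$ is a direct
sum of the matrices $(\lambda_j^{-1}I+\theta(I-S))^{-1}$, each of norm at most $2h$.
Thus $\|F_0\|_{\op}\le2h^2$ and $\|K_\theta\|_{\op}\le2hW^2$.

Let $x$ be the unit vector with equal positive entries. We have
\[
(I\otimes\Lambda)x-K_\theta x=\theta K_\theta\big((I-S)\otimes\Lambda\big)x ,
\]
and the right side has norm at most $e^h\cdot2hW^2\cdot4k/\sqrt T\le1/2$.
Since $\re x^*(I\otimes\Lambda)x=k$, we get $\re x^*Fx\ge h(k-\frac12)\ge hk/2$.

Finally, $F_0$ is a direct sum of the Toeplitz matrices $f_j(S)$, where, for $u=1/\lambda_j$,
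\[
f_j(z)=\int_1^{e^h}\frac{d\theta}{\theta(u+\theta(1-z))}
=\lambda_j\big(\log(u+1-z)-\log(ue^{-h}+1-z)\big).
\]
For $|z|\le1$, both arguments of the logarithm lie in the open right half-plane. Their ratio
has modulus at most $1+e^h|u|/\re u\le3he^h$. Therefore
$\re f_j(z)\le\frac1h\ln(3he^h)+\pi\le6$. The Hermitian Toeplitz matrix $f_j(S)+f_j(S)^*$ has
symbol $2\re f_j$, so it is at most $12I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gadget}]
Take a singular value decomposition $V=U_1YU_2$ with $Y=\operatorname{diag}(y^*)$.
By Lemma \ref{lem:livsic}, $y^*\in[1/W,W]^b$. Set
\[
F_-=(I\otimes U_2)F_0(I\otimes U_2)^*,\qquad
F_+=(I\otimes U_1)^*F(I\otimes U_1)=(I\otimes Y)F_-(I\otimes Y)^{-1}.
\]
The conclusions of Lemma \ref{lem:scales} about $F_0$ and $F$ hold for $F_-$ and $F_+$,
respectively. Let $E$ be $F_-/48$ with its diagonal blocks replaced by zero. Color each index
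by its position within its block. For $D_y=I\otimes\operatorname{diag}(y)$, let
$E(y)=D_yED_y^{-1}$ and $\Gamma(y)=I+E(y)+E(y)^*$.

The block-diagonal parts of $F_\pm+F_\pm^*$ lie between $0$ and $2I$.
Hence $\|E+E^*\|_{\op}\le1/4$. Also $\|E\|_{\op}\le(2h^2+1)/48\le h^2/16$.
For $y\in[1,1+h^{-2}]^b$, it follows that $\|E(y)-E\|_{\op}\le2h^{-2}\|E\|_{\op}\le1/8$,
which gives the first claim. The matrix $E(y^*)$ is $F_+/48$ with its diagonal blocks replaced
by zero. So $\Gamma(y^*)\succeq\frac{46}{48}I+\frac1{48}(F_++F_+^*)$, which gives the second.

To make the matrices real, replace each entry $z_1+\ii z_2$ by
$\big[\begin{smallmatrix}z_1&-z_2\\z_2&z_1\end{smallmatrix}\big]$, and give both copies of an
index its original color. The matrix $E$ stays strictly lower triangular, and each $\Gamma(y)$
keeps its eigenvalues. The resulting size is $N=2Tb=e^{O(h)}$.
\end{proof}

\section{Hardness of Approximating Schatten Norms}

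This section proves Theorem \ref{thm:lower}. We need one more lemma, an extrapolation formula
obtained by Smolyak's construction \cite{Smolyak}. For a signed measure $\omega$, we write
$\|\omega\|$ for its total variation norm.

\begin{lemma}\label{lem:extrapolate}
Let $0<\epsilon\le1\le W$ and $y^*\in[1/W,W]^b$, and let $D\ge1$ be an integer.
There is a finitely supported signed measure $\omega$ on $[1,1+\epsilon]^b$ such that
$\|\omega\|\le(2bW/\epsilon)^{O(D)}$ and $\int y^\beta d\omega=(y^*)^\beta$ for all
$\beta\in\Z^b$ with $\sum_i|\beta_i|\le D$.
\end{lemma}

\begin{proof}
First consider one coordinate, with target $z^*\in[1/W,W]$. Let $I_0$ be evaluation at $1$.
For $j\ge1$, define $I_j(f)$ by interpolating $z^jf(z)$ at $2j+1$ equally spaced points
spanning $[1,1+\epsilon]$, evaluating the interpolant at $z^*$, and dividing by $(z^*)^j$.
Then $I_j(z^l)=(z^*)^l$ whenever $|l|\le j$. By Lagrange's formula,
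\[
\|I_j\|\le(2W)^j\sum_{l=0}^{2j}\frac{(2W)^{2j}}{(\epsilon/2j)^{2j}\,l!\,(2j-l)!}\le B^j,
\qquad B=2W(4eW/\epsilon)^2 .
\]
Let $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$. Then $\|\Delta_j\|\le(2B)^j$, and
$\Delta_j(z^l)=0$ for $j>|l|$.

Using these functionals with target $y_i^*$ in coordinate $i$, define
\[
\omega=\sum_{j_1+\dots+j_b\le D}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_b}.
\]
Only the terms with $j_i\le|\beta_i|$ for all $i$ can be nonzero on $y^\beta$.
All of these terms are present, so they sum to
$\prod_iI_{|\beta_i|}(y_i^{\beta_i})=(y^*)^\beta$.
Finally, $\|\omega\|\le(b+1)^D(2B)^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $\gamma=\delta/2$, $h=\lceil p\rceil$, $k=\lceil\delta p\rceil$ and
$D=\lceil128/\gamma\rceil$. Take $\Gamma(y)$ and $y^*$ from Proposition \ref{prop:gadget}, and
$\omega=\omega_+-\omega_-$ from Lemma \ref{lem:extrapolate} with $\epsilon=h^{-2}$.
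Let $\kappa$ be the mass of $\omega_+$. Since $\omega$ has total mass $1$,
\[
\mu_0=\omega_+/\kappa\qquad\text{and}\qquad
\mu_1=(\omega_-+\text{unit mass at }y^*)/\kappa
\]
are probability measures. Our choices give
\begin{equation}\label{eq:cost}
N\le e^{O(p)},\qquad\kappa\le\|\omega\|\le e^{O((k+\ln h)/\delta)}\le e^{O(p)}p^{O(1/\delta)}.
\end{equation}
Every $\Gamma(y)$ with $y$ in the support of $\mu_0$ or $\mu_1$ is admissible.
By \eqref{eq:laurent}, $\Gamma(y)^H$ has the same mean under $\mu_0$ and $\mu_1$ whenever
$\nu(H)\le64/\gamma$. So, by Proposition \ref{prop:structure}, no protocol with messages of at
most $d^{2-\gamma}$ bits distinguishes $y\sim\mu_0$ from $y\sim\mu_1$ with advantage more than
$d^{-2}$.

We now define an input distribution $\mathcal D_i$ for $i\in\{0,1\}$.
Draw $y^{(1)},\dots,y^{(m)}$ independently from $\mu_i$. Independently for each $j$, draw hidden
vectors $a_1^{(j)},\dots,a_N^{(j)}$ with correlation matrix $\Gamma(y^{(j)})$. The matrix $A$
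consists of $N$ blocks of rows. Block $t$ is obtained by stacking
$a_t^{(1)},\dots,a_t^{(m)}$ and $m-1$ fresh standard Gaussian rows, and multiplying on the left
by a fresh Haar orthogonal matrix. There are at most $2mN\le d/4$ rows, and we pad the stream
with zero rows. The algorithm receives $dA$, with entries rounded to integers and clipped to
$[-d^2,d^2]$. With probability $1-o(1)$ nothing is clipped, and then this input divided by $d$
is within distance $1$ of $A$ in $S_2$, and hence in $S_p$.

The algorithm cannot distinguish $\mathcal D_0$ from $\mathcal D_1$. To see this, switch the
laws of the $y^{(j)}$ from $\mu_0$ to $\mu_1$ one at a time. A single switch is an instance of
the hidden-rows game. The players generate the other $m-1$ families of hidden vectors using
shared randomness. Player $t$ appends the appropriate $m-1$ rows to $X_t$, multiplies by a Haar
orthogonal matrix, runs the algorithm on the resulting block, and announces its memory state.
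The last player announces the decision. Fixing all randomness other than the inputs $X_t$
gives a protocol as in Definition \ref{def:game}. So the total advantage is at most
$md^{-2}=o(1)$.

On the other hand, the norms differ. Given the $y^{(j)}$, we can write $A=U\Sigma^{1/2}G$,
where $U$ is orthogonal, $\Sigma=\Gamma(y^{(1)})\oplus\dots\oplus\Gamma(y^{(m)})\oplus I$, and
$G$ is standard Gaussian with $d$ columns and at most $d/4$ rows. With probability $1-o(1)$,
all singular values of $G$ lie in $[\sqrt d/4,2\sqrt d]$.
Under $\mathcal D_0$ we have $\Sigma\preceq3I/2$, and so
\[
\|A\|_{S_p}\le3\sqrt d\,(2mN)^{1/p}.
\]
Under $\mathcal D_1$, with probability $1-o(1)$ at least $m/(2\kappa)$ of the $y^{(j)}$ equal
$y^*$, and so
\[
\|A\|_{S_p}\ge\frac{\sqrt d}{4}\sqrt{\frac{hk}{48}}\Big(\frac{m}{2\kappa}\Big)^{1/p}.
\]
By \eqref{eq:cost}, the ratio between these bounds is
\[
\Omega\big(\sqrt{hk}\,(4N\kappa)^{-1/p}\big)=\Omega\big(p\sqrt\delta\cdot p^{-O(1/(\delta p))}\big).
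\]
An algorithm whose approximation factor is less than half of this ratio would distinguish
$\mathcal D_0$ from $\mathcal D_1$ with advantage $1/3-o(1)$, a contradiction.
\end{proof}

\end{document}
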